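\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathcal{T}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\UHP}{\C_{\Im \geq 0}}
\newcommand{\ip}[2]{\langle #1 \,|\, #2 \rangle}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\SRG}{SRG}
\DeclareMathOperator{\Nyq}{Nyq}
\DeclareMathOperator{\Arc}{Arc}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\hco}{hco}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\ri}{ri}

\title{Scaled relative graphs of LTI systems by averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

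\begin{abstract}
Chaffey, Forni and Sepulchre showed that the scaled relative graph of a scalar
LTI system on $L_2$, with sinusoids admitted as limiting inputs, is the
hyperbolic convex hull of its Nyquist diagram. In this paper, we give a short
proof of their theorem. In the coordinates $(\Re z, |z|^2)$, hyperbolic segments
are straight, and the point produced by an input is the average of the Nyquist
diagram, weighted by the spectrum of that input. The proof uses only Parseval's
theorem and a supporting line in the plane. It covers every essentially bounded
frequency response, provided that a Nyquist diagram which is not symmetric about
the real axis is taken together with its reflection. The same argument
determines exactly which points of the hull are reached by inputs of finite
energy.
\end{abstract}

\section{Introduction}

The Scaled Relative Graph (SRG), due to Ryu, Hannah and Yin \cite{RHY}, records
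the gains and phase shifts of an operator as a subset of the complex plane. Its
use in system theory begins with a theorem of Chaffey, Forni and Sepulchre
\cite[Thm.~1]{CFS}: for a scalar linear time invariant (LTI) system, the upper
half of the SRG is the hyperbolic convex hull of the upper half of the Nyquist
diagram.

Two routes to this theorem appear in the literature. The original proof, given
in \cite{CFSj}, is modelled on the treatment of block diagonal matrices by
Huang, Ryu and Yin \cite[Thm.~3.1]{HRY}, which combines a calculation for two
blocks, an induction, and a winding number argument to fill the interior of the
hull. The second route is that of Pates \cite[Thm.~1 \& Ex.~2]{Pates}. He
identifies the SRG of a bounded operator $R$, in Beltrami-Klein coordinates,
with the numerical range of
\[
(I + R^*R)^{-1/2}(R^* - jI)(R - jI)(I + R^*R)^{-1/2}.
\]
He then deduces convexity from the Toeplitz-Hausdorff theorem, represents closed
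hyperbolic convex hulls as intersections of annuli, and finds the radii of the
annuli from the spectral theory of normal operators. This yields the closure of
the SRG. Nauta and Pates \cite{NP} extend the method to closed operators and
avoid the operator square root, while retaining the Toeplitz-Hausdorff theorem
and the annuli. These methods apply to much more than scalar LTI systems.

In this paper, we show that the theorem of \cite{CFS} needs none of this
machinery. Parseval's theorem writes each point of the SRG, in the coordinates
$(\Re z, |z|^2)$, as a weighted average of the Nyquist diagram, and the input
chooses the weights. Both inclusions are read from this one formula, and no
closure has to be taken.

The ingredients are known. The coordinates come from the Davis-Wielandt shell
\cite{Davis}. They give the parabolic Cayley-Klein model used by Lakos
\cite{Lakos}, and the $x$-$z$ graph of a matrix, whose correspondence with the
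SRG is noted in \cite{Huang26}; see also \cite{Zhang}. The closest precedent for
our argument is the fact that the shell of a normal matrix is the convex hull of
its eigenvalues, lifted to a paraboloid \cite[Lem.~2.3]{LSZ}. That an average
cannot leave a finite dimensional convex set, closed or not, is classical
\cite{RW, Pfanzagl}. Our contribution is to assemble these ideas into a direct
proof, and we prove the forms of them that we use.

We begin in Section~\ref{sec:def} with the definitions, including two
conventions without which the theorem would be false. The proof is given in
Section~\ref{sec:LTI}. Section~\ref{sec:energy}, on which that proof does not
depend, treats inputs in $L_2$ alone. There we recover the theorem up to
closure, as in \cite{Pates}, and then find the SRG exactly.

\section{Scaled relative graphs}\label{sec:def}

Let $R$ be a linear operator on an inner product space $\mathcal{U}$. By
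linearity, a pair of inputs enters the SRG only through its difference
$u \neq 0$, which gives the point
\[
z_R(u) := \frac{\|Ru\|}{\|u\|}
\exp\left(j \arccos \frac{\Re\ip{u}{Ru}}{\|u\|\,\|Ru\|}\right),
\]
with $z_R(u) := 0$ if $Ru = 0$. This point lies in the closed upper half plane
$\UHP$, and is unchanged by scaling $u$. When $\|u\| = 1$,
\begin{equation}\label{eq:point}
\Re z_R(u) = \Re\ip{u}{Ru}, \qquad |z_R(u)|^2 = \|Ru\|^2.
\end{equation}
The upper half of the SRG of $R$ over $\mathcal{U}$ is
\[
\SRG^+_{\mathcal{U}}(R) := \{z_R(u) \mid u \in \mathcal{U},\ \|u\| = 1\}.
\]
The lower half, when it is drawn, is the mirror image.

Let $L_2$ be the space of square integrable signals $u: \R \to \C$, with
$\ip{u}{y} := \int u\bar{y} \dd t$, and let $\hat{u}$ be the unitary Fourier
transform of $u$. An LTI operator $g: L_2 \to L_2$ with transfer function $G$
acts by
\[
\widehat{gu}(\omega) = G(j\omega)\hat{u}(\omega).
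\]
Here $\omega \mapsto G(j\omega)$ is a measurable function from $\R$ to $\C$. It
is essentially bounded, as it must be for $g$ to map $L_2$ into itself. We do
not assume that $g$ is causal, or that $G$ is rational or continuous. The
\emph{Nyquist diagram} is $\Nyq(G) := \{G(j\omega) \mid \omega \in \R\}$.

The first convention concerns the inputs. In \cite[Sec.~III-B]{CFS}, complex
sinusoids are admitted, and their inner products are computed as limits over
truncations. Accordingly, let $\T$ be the space of finite sums
$u = \sum_k c_k e^{j\omega_k t}$ with distinct real frequencies $\omega_k$. On
$\T$, set $gu := \sum_k G(j\omega_k) c_k e^{j\omega_k t}$ and
\[
\ip{u}{y} := \lim_{T \to \infty} \frac{1}{2T}\int_{-T}^{T} u\bar{y} \dd t.
\]
The factor $1/2T$ cancels in $z_g(u)$, and makes the sinusoids $e^{j\omega t}$
orthonormal. We write\footnote{Adding an $L_2$ signal to a nonzero element of
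$\T$ changes none of the time averages, so mixed inputs give no further points.}
\[
\SRG^+(G) := \SRG^+_{L_2}(g) \cup \SRG^+_{\T}(g).
\]
Some such convention is necessary. For $G(s) = 1/(s+1)$, the Nyquist diagram
contains the point $1$, but $\|gu\| < \|u\|$ for every nonzero $u \in L_2$.

The second convention concerns symmetry. For $S \subseteq \C$, let
\[
S^+ := \{\Re z + j\,|\Im z| \mid z \in S\}.
\]
A real system satisfies $G(-j\omega) = \overline{G(j\omega)}$, so that
$\Nyq(G)^+ = \Nyq(G) \cap \UHP$, which is the set used in \cite{CFS}. For
complex systems, the reflection cannot be omitted: if $G \equiv -j$, then
$\SRG^+(G) = \{j\}$, while $\Nyq(G) \cap \UHP$ is empty.

\section{Scaled relative graphs of LTI systems}\label{sec:LTI}

In this section, we establish two facts of plane geometry, and then prove the
theorem.

\subsection{Hyperbolic and Euclidean convexity}

\begin{definition}
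For $z_1, z_2 \in \UHP$, let $\Arc(z_1, z_2)$ be the arc in $\UHP$ which joins
them along a circle centred on the real axis, or the straight segment between
them if $\Re z_1 = \Re z_2$. A subset of $\UHP$ is \emph{h-convex} if it
contains the arc between any two of its points. We write $\hco S$ for the
smallest h-convex set containing $S$, and $\co$ for the Euclidean convex hull.
\end{definition}

Define $\Phi: \C \to \R^2$ by
\[
\Phi(z) := (\Re z, |z|^2).
\]
It maps $\UHP$ homeomorphically onto the closed convex set
$\{(x, y) \mid y \geq x^2\}$, with inverse $(x, y) \mapsto x + j\sqrt{y - x^2}$.

\begin{lemma}\label{lem:straight}
$\Phi$ maps $\Arc(z_1, z_2)$ onto the straight segment from $\Phi(z_1)$ to
$\Phi(z_2)$. Hence $\Phi(\hco S^+) = \co \Phi(S)$ for every $S \subseteq \C$.
\end{lemma}

\begin{proof}
For real $x_0$, the equation $|z - x_0| = r$ becomes the linear equation
$y = 2x_0x + r^2 - x_0^2$. The arc and the segment both consist of the solutions
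with $x$ between $\Re z_1$ and $\Re z_2$. If instead $\Re z_1 = \Re z_2$, then
$x$ is constant along the arc, and $y$ increases with $\Im z$. A subset of
$\UHP$ is therefore h-convex exactly when its image is convex. Finally,
$\Phi(S^+) = \Phi(S)$.
\end{proof}

\begin{lemma}\label{lem:mean}
Let $C \subseteq \R^2$ be convex, $\mu$ a probability measure, and $F$ an
integrable function with values in $C$, $\mu$-almost everywhere. Then
$p := \int F \dd\mu$ belongs to $C$.
\end{lemma}

\begin{proof}
Suppose that $p \notin C$. Some line through $p$ bounds a closed half plane
containing $C$. The part of $C$ on this line is convex and misses $p$, so it
lies to one side of $p$. Thus, in suitable affine coordinates $(\alpha, \beta)$
with origin $p$,
\begin{equation}\label{eq:half}
C \subseteq H := \{\alpha > 0\} \cup \{\alpha = 0,\ \beta > 0\}.
\end{equation}
Both $\alpha(F)$ and $\beta(F)$ have mean zero. Since $\alpha(F) \geq 0$, it
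vanishes almost everywhere. Then $\beta(F) > 0$ almost everywhere, which is a
contradiction.
\end{proof}

\subsection{Averaging the Nyquist diagram}

\begin{theorem}[{\cite[Thm.~1]{CFS}}]\label{thm:main}
Let $g: L_2 \to L_2$ be an LTI operator with transfer function $G$. With
sinusoids admitted as in Section~\ref{sec:def},
\[
\SRG^+(G) = \hco \Nyq(G)^+.
\]
In particular, for a real system, $\SRG^+(G)$ is the h-convex hull of
$\Nyq(G) \cap \UHP$.
\end{theorem}

\begin{proof}
Let $F(\omega) := \Phi(G(j\omega)) = (\Re G(j\omega), |G(j\omega)|^2)$. For an
input of unit norm, \eqref{eq:point} and Parseval's theorem give
\begin{equation}\label{eq:average}
\Phi(z_g(u)) =
\begin{cases}
\sum_k F(\omega_k)\,|c_k|^2, & u \in \T,\\[1ex]
\int F(\omega)\,|\hat{u}(\omega)|^2 \dd\omega, & u \in L_2,
\end{cases}
\end{equation}
where the weights have total mass one. The sums are precisely the convex
combinations of values of $F$, so they fill $\co F(\R)$. The integrals lie in
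$\co F(\R)$, by Lemma~\ref{lem:mean}. Therefore
$\Phi(\SRG^+(G)) = \co \Phi(\Nyq(G))$, and Lemma~\ref{lem:straight} gives the
result.
\end{proof}

The two components of \eqref{eq:average} are familiar. The first is the identity
behind the frequency domain test for passivity, and the second is the identity
behind the formula for the $L_2$ gain. The theorem comes from reading them
together.

\section{Scaled relative graphs over finite energy inputs}\label{sec:energy}

We now exclude the sinusoids. Every probability density $\rho$ on $\R$ equals
$|\hat{u}|^2$ for some $u \in L_2$ of unit norm: take $\hat{u} = \sqrt{\rho}$.
By \eqref{eq:average}, the set $W := \Phi(\SRG^+_{L_2}(g))$ is therefore
\begin{equation}\label{eq:W}
W = \left\{ \int F\rho \dd\omega \;\middle|\;
\rho \text{ a probability density} \right\}.
\end{equation}
The densities form a convex set, so $W$ is convex.

\subsection{The closure of the scaled relative graph}

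On $L_2$, the operator $g$ determines $G$ only almost everywhere, so we must
rule out values of $G$ which $g$ does not see. Call $z$ an \emph{essential
value} of $G$ if $\{\omega \mid |G(j\omega) - z| < \varepsilon\}$ has positive
measure for every $\varepsilon > 0$. If $G(j\omega)$ is continuous, all its
values are essential. For any other $G$, this can be arranged without changing
$g$ on $L_2$. Indeed, the inessential values are covered by countably many discs
with null preimages, so they are taken on a null set, where we may replace them
by an essential value.

\begin{theorem}\label{thm:closure}
Let $g: L_2 \to L_2$ be an LTI operator, with its transfer function $G$ chosen
so that every point of $\Nyq(G)$ is an essential value. Then $\SRG^+_{L_2}(g)$
is a dense, h-convex subset of $\hco \Nyq(G)^+$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:mean}, $W \subseteq \co F(\R)$. Given $\omega_0 \in \R$ and
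$\varepsilon > 0$, the set on which $|F - F(\omega_0)| < \varepsilon$ has
positive measure. A density vanishing outside it gives a point of $W$ within
$\varepsilon$ of $F(\omega_0)$. So the convex set $\cl W$ contains $F(\R)$, and
hence $\co F(\R)$. Now apply Lemma~\ref{lem:straight}.
\end{proof}

For causal $g$, the closure is the same on the time axis $[0, \infty)$, which is
used in \cite{CFSj}. This is because $z_g(u)$ is continuous in $u \neq 0$ and
invariant under time shifts, and the shifts of signals supported in
$[0, \infty)$ are dense in $L_2$.

\subsection{The points which are attained}

Equation~\eqref{eq:W} also gives the SRG over $L_2$ without a closure. The
result is the counterpart of Durszt's description of the numerical range of a
normal operator \cite{Durszt}.

\begin{proposition}\label{prop:exact}
For every LTI operator $g: L_2 \to L_2$ with transfer function $G$,
\[
\SRG^+_{L_2}(g) = \bigcap_{N} \hco\, \{G(j\omega) \mid \omega \notin N\}^+,
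\]
where $N$ ranges over the subsets of $\R$ of measure zero.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:straight}, the claim is that
$W = \bigcap_N \co F(\R \setminus N)$. Lemma~\ref{lem:mean} shows that $W$ lies
in the intersection. Conversely, let $p \notin W$. As $W$ is convex, it lies in
a set $H$ of the form \eqref{eq:half} with origin $p$. Both $H$ and its
complement are convex. Let $N := \{\omega \mid F(\omega) \notin H\}$. If $N$ had
positive measure, a density vanishing outside $N$ would give a point of $W$
outside $H$, by Lemma~\ref{lem:mean}. So $N$ is null, and
$\co F(\R \setminus N) \subseteq H$ does not contain $p$.
\end{proof}

For proper rational transfer functions with no imaginary poles, the answer is
simpler. We write $\ri$ for the relative interior of a convex set.

\begin{corollary}\label{cor:analytic}
If $G(j\omega)$ is bounded and real analytic in $\omega \in \R$, then
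$\Phi(\SRG^+_{L_2}(g)) = \ri \co \Phi(\Nyq(G))$.
\end{corollary}

\begin{proof}
Let $C := \co F(\R)$. By Theorem~\ref{thm:closure},
$W \subseteq C \subseteq \cl W$. A convex set and its closure have the same
relative interior \cite[Thm.~6.3]{Rock}, so $\ri C \subseteq W$. Suppose that
$p = \int F\rho \dd\omega$ lies in $C \setminus \ri C$. Then some affine
function $\alpha$ vanishes at $p$, and is nonnegative but not identically zero
on $C$ \cite[Thm.~11.6]{Rock}. Since $\int \alpha(F)\rho \dd\omega = 0$, the
analytic function $\alpha(F)$ vanishes on a set of positive measure, and hence
everywhere. So $\alpha$ vanishes on $C$, which is a contradiction.
\end{proof}

We illustrate these results on two examples from \cite{CFS}. In both, let
$r := 1/(1 + \omega^2)$, which ranges over $(0, 1]$.

For $G(s) = 1/(s+1)$, we have $F(\omega) = (r, r)$, so $F(\R)$ is already
convex. Hence $\SRG^+(G)$ is the upper half of the circle $|z|^2 = \Re z$, with
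the origin removed. Restricting to inputs in $L_2$ removes the point $1$ as
well.

For $G(s) = 1/(s+1)^2$, we have $F(\omega) = (2r^2 - r, r^2)$. This traces the
graph of the strictly convex function $x = 2y - \sqrt{y}$, $0 < y \leq 1$. The
interior of its convex hull is given by $2y - \sqrt{y} < x < y$. By
Corollary~\ref{cor:analytic}, inputs in $L_2$ reach exactly the points
$z = |z|e^{j\theta}$, $\theta \in [0, \pi]$, for which
\[
\max(0, \cos\theta) < |z| < \frac{1 + \cos\theta}{2}.
\]
This is the open region between a circle and the Nyquist diagram, which here is
a cardioid.

\section{Conclusions}

This paper has given a short proof that the SRG of a scalar LTI system on $L_2$,
with sinusoids admitted, is the h-convex hull of its Nyquist diagram, reflected
into the upper half plane. In the coordinates $(\Re z, |z|^2)$, the theorem says
that the averages of a planar set make up its convex hull. Restricting to inputs
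of finite energy restricts the weights to probability densities, and for an
analytic frequency response this removes exactly the relative boundary of the
hull.

\end{document}
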